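\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{{\delta t}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\tu}{\widetilde{u}}
\allowdisplaybreaks

\title{The stepsize limit of friction-adaptive descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Friction-adaptive descent (FAD) was observed by Karoni, Leimkuhler and Stoltz to tolerate larger stepsizes and weaker linear damping than the heavy ball method. We determine how far this robustness extends for the splitting integrator that they recommend, on smooth, possibly nonconvex objectives whose Hessian is bounded by~$L$.

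Without linear damping the stepsize limit is $\sqrt{3/L}$, and not the linear stability limit $2/\sqrt{L}$. Below $\sqrt{3/L}$, a sufficiently small thermostat mass gives convergence from every initial condition, for every linear damping including zero, with constants independent of the dimension. At any larger stepsize there is a strongly convex function of one variable on which the method without linear damping fails from almost every initial condition, however the thermostat is tuned. Between the two limits, the linear damping needed for global convergence is of the exact order of the thermostat mass. More generally, for a friction proportional to the power $\nu>0$ of the speed, the limit is $2\sin(\pi/(\lceil\nu\rceil+1))/\sqrt{L}$.

As applications, FAD with constant parameters attains Polyak's asymptotic rate from every initial condition on strongly convex functions with Lipschitz Hessian, and has complexity $O(\epsilon^{-7/4})$ in the nonconvex case.
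\end{abstract}

\maketitle

\section{Introduction}

We consider the minimization of a smooth function $f:\R^d\to\R$, bounded below, by numerical integration of a damped mechanical system. The cost of such a method is measured in timesteps, so the largest usable stepsize $\Dt$ is one of its basic characteristics. We write $L$ for a bound on the norm of the Hessian of~$f$. Convexity is not assumed.

The classical choice is linearly dissipated Hamiltonian dynamics (LDHD), $\dot x=p$, $\dot p=-\nabla f(x)-\gamma p$. Its symmetric splitting discretization is Polyak's heavy ball method~\cite{Polyak}. On positive definite quadratics it converges for every $\gamma>0$ when $\Dt^2L<4$. For other functions this is false: the energy error of the integrator can balance the dissipation and sustain a periodic orbit, even if $f$ is strongly convex and very smooth~\cite{LRP,GTD}. The parameters for which heavy ball converges on all smooth strongly convex functions have recently been characterized~\cite{PT}.

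Karoni, Leimkuhler and Stoltz~\cite{KLS} proposed to let a zero-temperature thermostat supply part or all of the friction. Their friction-adaptive descent (FAD) is
\begin{equation}\label{eq:FAD}
\dot x=p,\qquad \dot p=-\nabla f(x)-\xi A(x)p-\gamma p,\qquad \dot\xi=\mu^{-1}p^TA(x)p-\alpha\xi,
\end{equation}
where $\alpha>0$, the thermostat mass $\mu$ is positive, and $A(x)$ is a symmetric matrix. The case $A=I$ is called KFAD. In their experiments, a splitting discretization of~\eqref{eq:FAD} converges on a much larger region of the $(\gamma,\Dt)$ plane than LDHD, especially at small~$\gamma$, and the best results for Morse clusters are obtained with $\gamma=0$ and a large stepsize.

The existing theory does not reach this regime. The discrete convergence result \cite[Proposition~5.2]{KLS} concerns a different, first order splitting. It requires strong convexity, $\gamma>0$, and a stepsize below an unspecified threshold which depends on the size of the initial condition. The discrete results for coordinatewise friction and cubic damping in~\cite{KRLS} carry the same three restrictions. Rajpal and Leimkuhler~\cite{RL} treat $\gamma=0$, but in continuous time.

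We ask for the largest stepsize at which the thermostat can guarantee convergence from every initial condition. For objectives with bounded derivatives of orders two to four, the answer has three parts (Theorems~\ref{thm:FAD}, \ref{thm:cycles} and~\ref{thm:null}).
\begin{enumerate}[1.]
\item If $\Dt^2L<3$ and $\mu$ is small enough, the gradient, the momentum and the friction variable tend to zero for every $\gamma\ge0$. The bound on $\mu$ is independent of $\gamma$, of the initial condition and of the dimension.
\item If $3<\Dt^2L<4$, linear damping is indispensable. With $\alpha$ and $\Dt$ fixed and $\mu$ small, $\gamma\ge C\mu$ guarantees convergence and $\gamma\le c\mu$ does not.
\item If $\Dt^2L>4$, no choice of parameters guarantees convergence.
\end{enumerate}
The positive statements cover KFAD and all the projective mixture couplings in the parameter studies of~\cite{KLS}. LDHD has no counterpart of the first regime at any stepsize.

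As an illustration, take $0<\epsilon\le1$ and the strongly convex function
\begin{equation}\label{eq:example}
f(x)=\tfrac32x^2+\epsilon(x-\sin x),\qquad x\in\R .
\end{equation}
For any $\Dt<(1+\epsilon/3)^{-1/2}$, KFAD with $\gamma=0$ and small $\mu$ converges to the minimizer from every starting state. At $\Dt=1$ it fails to do so from almost every starting state, for all $\alpha$ and~$\mu$. Linear stability of the minimizer is not lost until $\Dt=2/\sqrt3$.

The numbers 4 and 3 begin the sequence
\[
\ell_k=4\sin^2(\pi/k),\qquad k=2,3,\dots,
\]
of values of $\Dt^2f''$ at which the Verlet method turns a harmonic oscillator through one $k$th of a revolution per step. These resonances, and the local instability at $\ell_3$, are well known in molecular dynamics~\cite{SMSS,SS}. Below $\ell_k$, the energy error per step can be reduced to order $k+1$ in the speed by modifying the energy. The thermostat dissipates at order four, which selects $k=3$. Modified energies under stepsize restrictions of this kind were constructed by Faou and Gr\'ebert~\cite{FG} for splitting methods with a fixed linear part, and by Hairer and Lubich~\cite{HL} for the Verlet method with one solution-dependent high frequency. Corrected Verlet energies are used in~\cite{VE} to study the heavy ball method when the initial objective gap is bounded. We prove the version that we need, in which the eigenvalues of the Hessian may cross or change sign. Any such estimate is confined to small speeds and gradients. What makes our result global is a property of the integrator of~\cite{KLS}: at high speed it becomes gradient descent, with a step that is stable on the whole range $\Dt^2L<4$.

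Section~\ref{sec:scheme} recalls the integrator. Section~\ref{sec:energy} constructs the modified energy, and Section~\ref{sec:convergence} turns it into a global Lyapunov function. In Section~\ref{sec:sharp} we show that the thresholds are sharp. Section~\ref{sec:parameters} gives two choices of parameters with accelerated rates.

\section{The splitting scheme for friction-adaptive descent}\label{sec:scheme}

Vectors carry the Euclidean norm and multilinear maps the operator norm. For $k\ge2$ and $L,\sigma>0$, let $\cF_k(L,\sigma)$ be the set of functions $f\in C^{k+1}(\R^d)$, in any dimension~$d$, which are bounded below and satisfy
\[
\|D^jf(x)\|\le L\sigma^{2-j},\qquad x\in\R^d,\quad 2\le j\le k+1 .
\]
Thus $\sigma$ is a length over which the Hessian may change appreciably. We assume that the symmetric coupling matrix satisfies
\begin{equation}\label{eq:A}
\tfrac1{10}I\le A(x)\le I .
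\end{equation}
No continuity of $A$ is needed. Condition~\eqref{eq:A} holds for the mixture couplings $\lambda_1I+\lambda_2\Pi(x)$, where $\Pi(x)$ is the orthogonal projector onto the span of $\nabla f(x)$, whenever $\lambda_1\ge0.1$, $\lambda_2\ge0$ and $\lambda_1+\lambda_2=1$.

\subsection{The integrator}
We study the scheme DABCBAD of \cite[Section~4.2]{KLS}, with the leapfrog ``C'' step of \cite[Section~4.2.1]{KLS}. Set $\beta=\rme^{-\gamma\Dt}$. One step from $(x_n,p_n,\xi_n)\in\R^d\times\R^d\times\R_+$ reads
\begin{equation}\label{eq:scheme}
\begin{aligned}
y_n&=x_n+\tfrac{\Dt}2\beta^{1/2}p_n, &
u_n&=\beta^{1/2}p_n-\tfrac{\Dt}2g_n,\\
\tu_n&=\rme^{-\Dt\,\xi_nA_n/2}u_n, &
\xi_{n+1}&=\rme^{-\alpha\Dt}\xi_n+\frac{1-\rme^{-\alpha\Dt}}{\alpha\mu}\,\tu_n^TA_n\tu_n,\\
v_n&=\rme^{-\Dt\,\xi_{n+1}A_n/2}\tu_n, &
w_n&=v_n-\tfrac{\Dt}2g_n,\\
x_{n+1}&=y_n+\tfrac{\Dt}2w_n, &
p_{n+1}&=\beta^{1/2}w_n,
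\end{aligned}
\end{equation}
where $g_n=\nabla f(y_n)$ and $A_n=A(y_n)$. The strength of the thermostat will be measured by the dimensionless mass
\[
\hmu=\frac{\alpha\Dt}{1-\rme^{-\alpha\Dt}}\,\frac{\mu}{\sigma^2}.
\]

The variables $(x/\sigma,\Dt\,p/\sigma,\Dt\,\xi)$ obey the same scheme with stepsize~1, objective $\Dt^2\sigma^{-2}f(\sigma\,\cdot)\in\cF_k(\Dt^2L,1)$, and with $(\alpha,\gamma,\mu)$ replaced by $(\alpha\Dt,\gamma\Dt,\mu/\sigma^2)$. This leaves $\beta$ and $\hmu$ unchanged. \emph{In all proofs we therefore take $\Dt=\sigma=1$.} Eliminating $x_n$ and $p_n$ gives
\begin{equation}\label{eq:rec}
\begin{aligned}
v_n&=\rme^{-s_nA_n}u_n,& w_n&=v_n-\tfrac12g_n,\\
y_{n+1}&=y_n+\tfrac{1+\beta}2w_n,\qquad & u_{n+1}&=\beta w_n-\tfrac12g_{n+1},
\end{aligned}
\end{equation}
with $s_n=(\xi_n+\xi_{n+1})/2\ge0$. If $s_n\equiv0$, this is the BADAB discretization of LDHD. In the limit $s_n=\infty$ it is gradient descent with step $(1+\beta)/4$.

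\subsection{Elementary properties}
The convergence proof uses only one fact about the thermostat, namely that it imposes a speed limit within a single step.

\begin{lemma}\label{lem:limit}
Under~\eqref{eq:A}, the scheme satisfies
\begin{equation}\label{eq:limit}
\|v_n\|^\nu\le\frac{\|u_n\|^\nu}{1+\|u_n\|^\nu/\eta^\nu}\qquad\text{for all }n\ge0,
\end{equation}
with $\nu=2$ and $\eta^2=100\hmu$.
\end{lemma}

\begin{proof}
Since $\xi_n\ge0$, we have $\xi_{n+1}\ge\|\tu_n\|^2/(10\hmu)$. Hence
\[
\|v_n\|^2\le\rme^{-\xi_{n+1}/10}\|\tu_n\|^2\le\frac{\|\tu_n\|^2}{1+\|\tu_n\|^2/\eta^2}.
\]
The right hand side increases with $\|\tu_n\|$, and $\|\tu_n\|\le\|u_n\|$.
\end{proof}

We allow any $\nu>0$ in~\eqref{eq:limit}. Equality with $A_n=I$ means that $v_n$ is obtained from $u_n$ by the exact time one flow of $\dot p=-\nu^{-1}(\|p\|/\eta)^\nu p$. We call the resulting recursion~\eqref{eq:rec} \emph{power-law damping with exponent~$\nu$}. It discretizes one of the closed-loop damped systems studied in~\cite{ABC}, and $\nu=2$ is cubic damping.

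\begin{lemma}\label{lem:compare}
Assume that $\|\nabla^2f\|\le\ell<4$, that $\beta\in[0,1]$ and that each $s_nA_n$ is symmetric positive semidefinite. Set $r_n=\|v_n\|+\|g_n\|$. Then, with $C$ depending only on~$\ell$, the solutions of~\eqref{eq:rec} satisfy
\begin{gather}
\|w_n\|+\|u_{n+1}\|+r_{n+1}\le Cr_n,\qquad r_n\le C(\|v_n\|+\|u_{n+1}\|),\label{eq:compare}\\
\|u_{n+1}\|\le\|w_n\|+\|w_{n+1}\|.\label{eq:uw}
\end{gather}
\end{lemma}

\begin{proof}
Write $g_{n+1}=g_n+\frac{1+\beta}2H_nw_n$, where $H_n$ is an average of Hessians. The first bound follows at once. Substituting $g_n=2(v_n-w_n)$ gives
\[
u_{n+1}+v_n=(1+\beta)(I-H_n/4)w_n .
\]
Since $I-H_n/4\ge(1-\ell/4)I$, this bounds $w_n$, and then $g_n$, in terms of $v_n$ and $u_{n+1}$. Finally, $u_{n+1}+v_{n+1}=\beta w_n+w_{n+1}$ and $u_{n+1}\cdot v_{n+1}\ge0$, which proves~\eqref{eq:uw}.
\end{proof}

\section{A modified energy for the undamped scheme}\label{sec:energy}

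With all friction removed, \eqref{eq:rec} is the Verlet map
\[
\Phi(y,u)=\big(y+w,\ w-\tfrac12\nabla f(y+w)\big),\qquad w=u-\tfrac12\nabla f(y).
\]
As in backward error analysis \cite[Chapter~IX]{HLW}, we approximate $\Phi$ by a flow. Since the stepsize is not small, we expand in powers of the momentum and the gradient instead.

In this section $k\ge2$, $0<\ell<\ell_k$ and $f\in\cF_k(\ell,1)$. All constants, including those implicit in $O(\cdot)$ and in the word ``small'', depend only on $k$ and~$\ell$.

\subsection{The extended map and its linear part}
Treat the gradient as an independent variable~$g$, write $z=(u,g)$, and define
\[
\Psi(y,z)=\big(y+w,\ w-\tfrac12g',\ g'\big),\qquad w=u-\tfrac12g,\quad g'=g+\nabla f(y+w)-\nabla f(y).
\]
This map preserves $\Gamma(y,z)=\nabla f(y)-g$, and it reduces to $\Phi$ on $\{\Gamma=0\}$.

A homogeneous polynomial $P(y)[z]$ in $z$ is \emph{of class $C_b^i$} if its symmetric multilinear map is a $C^i$ function of $y$ whose derivatives of orders $0,\dots,i$ are bounded by a constant. We call a map \emph{admissible} if, for small $z$ and uniformly in~$y$, it has the form
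\[
\sum_{j=1}^{k-1}P_j(y)[z]+O(\|z\|^k),\qquad P_j\text{ of degree $j$ and class }C_b^{k-j}.
\]
By Taylor's formula, $\Psi(y,z)-(y,0)$ is admissible. We denote its terms by~$\Psi_j$.

Relate $\lambda$ and $\theta$ by $\lambda=4\sin^2(\theta/2)$, so that $\cos\theta=1-\lambda/2$ and $\sin^2\theta=\lambda(1-\lambda/4)$. The functions $\theta^2(\lambda)=4\arcsin^2(\sqrt\lambda/2)$ and
\begin{equation}\label{eq:M}
M(\lambda)=\frac{\theta}{\sin\theta}=\int_0^1\frac{\rmd s}{1-s(1-s)\lambda}
\end{equation}
are holomorphic for $|\lambda|<4$. For $\lambda\in[-\ell,\ell]$ we have $M(\lambda)\ge1/2$ and $|\theta^2(\lambda)|\le\theta_\ell^2$, where
\[
\theta_\ell=2\arcsin(\sqrt\ell/2)<2\pi/k .
\]
Write $H=\nabla^2f(y)$ and $M=M(H)$. The power series of $M$ shows that its derivatives in $y$ are bounded up to order $k-1$. Define linear maps on $\R^{2d}$ and $\R^{3d}$ by
\[
B_0(u,g)=\big(-M(I-H/4)g,\ HMu\big),\qquad B(a,u,g)=\big(Mu,\ B_0(u,g)\big).
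\]
In an eigendirection of $H$, the curve $(a(t),u(t),g(t))=\rme^{tB}(0,u,g)$ satisfies
\begin{equation}\label{eq:linear}
u(t)=\cos(t\theta)\,u-\frac{\sin(t\theta)}{\sin\theta}\Big(1-\frac\lambda4\Big)g,\qquad \dot a(t)=Mu(t),\qquad g(t)=g+\lambda a(t).
\end{equation}
Hence $a(1)=u-g/2$ and $u(1)=(1-\lambda/2)u-(1-\lambda/4)g$. In other words, $\Psi_1(y)[z]=\rme^B(0,z)$. Moreover $B_0^2$ acts as $-\theta^2(H)$ on each component, so that
\begin{equation}\label{eq:powers}
\|B^n\|+\|B_0^n\|\le C\theta_\ell^n,\qquad n\ge0 .
\end{equation}
The next lemma is where the restriction $\ell<\ell_k$ enters.

\begin{lemma}\label{lem:invert}
Let $1\le j\le k-1$. On homogeneous polynomials of degree $j$ in $z$, with values in $\R^{3d}$ and $\R^d$ respectively, the operators
\[
(\cT P)[z]=\int_0^1\rme^{-sB}P[\rme^{sB_0}z]\,\rmd s,\qquad
(\cT_0P)[z]=\int_0^1P[\rme^{sB_0}z]\,\rmd s
\]
are invertible. The inverses and their derivatives in $y$ up to order $k-1$ are bounded.
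\end{lemma}

\begin{proof}
Each operator has the form $\int_0^1\rme^{s\cL}\rmd s$. On $j$-linear maps, $\cL$ is a sum of at most $j+1\le k$ commuting operators: composition with $B_0$ in each argument and, for $\cT$, multiplication of the value by $-B$. By~\eqref{eq:powers} and the multinomial formula, $\|\cL^n\|\le C(k\theta_\ell)^n$. The resolvent of $\cL$ is therefore bounded on a fixed circle $|\zeta|=\varrho$ with $k\theta_\ell<\varrho<2\pi$. Since $\zeta/(\rme^\zeta-1)$ is holomorphic for $|\zeta|<2\pi$, the inverse is
\[
\frac1{2\pi\rmi}\oint_{|\zeta|=\varrho}\frac{\zeta}{\rme^\zeta-1}(\zeta-\cL)^{-1}\,\rmd\zeta .
\]
The bounds on its derivatives follow by differentiating the resolvent.
\end{proof}

\subsection{Interpolation by a flow}

\begin{lemma}\label{lem:flow}
There is a vector field $X=\sum_{j=1}^{k-1}X_j(y)[z]$ on $\R^{3d}$, with $X_1(y)[z]=B(0,z)$ and $X_j$ of degree $j$ and class $C_b^{k-j}$, whose flow $\phi_t$ has the following properties for small $z$ and $|t|\le2$. The map $\partial_t\phi_t$ is admissible, $\Gamma\circ\phi_t=\Gamma$, and
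\begin{equation}\label{eq:interp}
\phi_1=\Psi+O(\|z\|^k).
\end{equation}
\end{lemma}

\begin{proof}
Any field of the stated form is Lipschitz and $O(\|z\|)$ for $\|z\|\le1$. For small $z$ its flow thus exists for $|t|\le2$, and $\phi_t(y,z)=(y,0)+q(t)$ with $q=(a,\bar z)=O(\|z\|)$. Expanding $X_j(y+a)$ to order $k-1-j$ in $a$ gives
\[
\dot q=Bq+\sum_{j=2}^{k-1}\big(X_j(y)[\bar z]+N_j(y)[q]\big)+O(\|z\|^k),\qquad
N_j(y)[q]=\sum_{i=1}^{j-1}\frac{(a\cdot\nabla_y)^i}{i!}X_{j-i}(y)[\bar z].
\]
Here $N_j$ has degree $j$ and class $C_b^{k-j}$. Solve this equation degree by degree in~$z$. The first term is $q_1(t)=\rme^{tB}(0,z)$, and for $2\le j\le k-1$,
\[
q_j(t)=\int_0^t\rme^{(t-s)B}\big(X_j(y)[\rme^{sB_0}z]+R_j(s,y)[z]\big)\,\rmd s ,
\]
where $R_j$ has class $C_b^{k-j}$ and is determined by $X_1,\dots,X_{j-1}$. Gronwall's inequality gives $q=\sum_jq_j+O(\|z\|^k)$. Substituting this in the differential equation shows that $\dot q$ is admissible.

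Now $q_j(1)$ is the sum of $\rme^B\cT X_j$ and a term determined by $X_1,\dots,X_{j-1}$. By Lemma~\ref{lem:invert}, we can choose $X_2,\dots,X_{k-1}$ successively, in the stated classes, so that $q_j(1)=\Psi_j$. This proves~\eqref{eq:interp}.

The derivative of $\Gamma$ along $X$ is a sum $\sum_{j=1}^{k-1}P_j(y)[z]$ of homogeneous polynomials of class $C_b^1$. Suppose that $P_i$ vanishes identically for all $i<j$. Then
\[
\Gamma\circ\phi_1-\Gamma=(\cT_0P_j)[z]+O(\|z\|^{j+1}).
\]
The left hand side is $O(\|z\|^k)$, by~\eqref{eq:interp} and $\Gamma\circ\Psi=\Gamma$. Hence $\cT_0P_j=0$, and $P_j=0$ by Lemma~\ref{lem:invert}. By induction, $\Gamma$ is conserved.
\end{proof}

\subsection{The modified energy}

\begin{proposition}\label{prop:energy}
There is a $C^1$ function $\cE:\R^{2d}\to\R$ such that, whenever $r=\|u\|+\|\nabla f(y)\|$ is small,
\begin{gather}
\cE(y,u)=f(y)+O(r^2),\qquad \cE(\Phi(y,u))=\cE(y,u)+O(r^{k+1}),\label{eq:E1}\\
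\nabla_u\cE=Su+O(r\|u\|),\qquad \nabla_y\cE=S(I-H/4)\nabla f(y)+O(r^2).\label{eq:E2}
\end{gather}
Here $S=I$ if $k=2$, and $S=M(H)$ if $k\ge3$.
\end{proposition}

\begin{proof}
For $k=2$, take the familiar discrete energy $\cE=f+\frac12\|u\|^2-\frac18\|\nabla f\|^2$. Its increment under $\Phi$ is
\[
f(y+w)-f(y)-\tfrac12w\cdot\big(\nabla f(y)+\nabla f(y+w)\big)=O(\|w\|^3),
\]
and the other assertions are immediate.

Let $k\ge3$. Write $\phi_t(y,z)=(y(t),u(t),g(t))$ and define
\[
J(y,z)=\iint_\triangle\dot y(s)\cdot\dot y(-s')\,\rmd s\,\rmd s',\qquad \triangle=\{s,s'\ge0,\ s+s'\le1\}.
\]
Then $J\circ\phi_t$ is the integral of $\dot y(t+s)\cdot\dot y(t-s')$. On this integrand $\partial_t=\partial_s-\partial_{s'}$. The boundary terms on $s+s'=1$ cancel, and we obtain
\begin{equation}\label{eq:noether}
\frac{\rmd}{\rmd t}\,J\circ\phi_t=\dot y(t)\cdot\big(y(t+1)-2y(t)+y(t-1)\big).
\end{equation}
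Start on $\{\Gamma=0\}$, so that $g(t)=\nabla f(y(t))$. For $t\in[0,1]$, \eqref{eq:interp} gives
\[
y(t+1)-y(t)=u(t)-\tfrac12g(t)+O(r^k),\qquad y(t)-y(t-1)=u(t)+\tfrac12g(t)+O(r^k).
\]
The second difference in~\eqref{eq:noether} is thus $-\nabla f(y(t))+O(r^k)$. It follows that $f+J$ changes by $O(r^{k+1})$ between $t=0$ and $t=1$.

Since $\dot y(t)$ is admissible, $J=W+O(\|z\|^{k+1})$, where $W=\sum_{j=2}^kW_j$ and $W_j$ has degree $j$ and class $C_b^1$. The gradient of $f+W$ is $O(r)$ on the segment from $\phi_1(y,z)$ to $\Psi(y,z)$, which has length $O(r^k)$. Therefore
\[
\cE^0(y,u)=f(y)+W(y)[u,\nabla f(y)]
\]
satisfies~\eqref{eq:E1}. The reflection $R(y,u)=(y,-u)$ obeys $\Phi\circ R\circ\Phi=R$, so $\cE^0\circ R$ satisfies~\eqref{eq:E1} as well. We take $\cE=(\cE^0+\cE^0\circ R)/2$.

The term $W_2$ is computed from~\eqref{eq:linear}. The mixed terms cancel by the symmetry of~$\triangle$, and
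\[
\iint_\triangle\cos(s\theta)\cos(s'\theta)=\frac1{2M},\qquad
\iint_\triangle\sin(s\theta)\sin(s'\theta)=\frac{\lambda}{2\theta^2}-\frac1{2M}.
\]
This gives
\[
W_2=\tfrac12u^TMu+\tfrac12g^TQ(H)g,\qquad Q(\lambda)=\frac{M(\lambda)(1-\lambda/4)-1}{\lambda}.
\]
The terms of higher degree in $\cE$ are even in $u$, so their gradients in $u$ are $O(r\|u\|)$. Finally $\nabla_y\cE=(I+HQ(H))\nabla f(y)+O(r^2)$, which completes the proof of~\eqref{eq:E2}.
\end{proof}

The coupling matrix need not commute with $S$. The following lemma shows that the friction still decreases $\cE$, and accounts for the constant in~\eqref{eq:A}.

\begin{lemma}\label{lem:angle}
Suppose that $A=I$, or that $k\le3$ and $A$ satisfies~\eqref{eq:A}. Then $Au\cdot Su\ge c\|u\|^2$ for an absolute constant $c>0$.
\end{lemma}

\begin{proof}
This is clear if $A=I$ or $S=I$, so let $k=3$. By~\eqref{eq:M}, $M$ is increasing, $M(3)=4\pi/(3\sqrt3)<2.42$, and $M(-3)\ge2/3$ by Jensen's inequality. The condition number of $S$ is thus less than $3.63$. By Kantorovich's inequality, a symmetric positive definite matrix with condition number $\kappa$ turns any vector through an angle at most $\arcsin\frac{\kappa-1}{\kappa+1}$. Since
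\[
(9/11)^2+(2.63/4.63)^2<0.993,
\]
the angles for $A$ and $S$ add up to at most a fixed number smaller than $\pi/2$. We conclude using $\|Au\|\,\|Su\|\ge\|u\|^2/15$.
\end{proof}

\section{Convergence analysis}\label{sec:convergence}

We first give a criterion for the recursion~\eqref{eq:rec}: below $\ell_k$, it suffices that the total friction at speed $r$ dominates $r^{k-1}$. We write $d_n=\|u_n\|^2-\|v_n\|^2$.

\begin{proposition}\label{prop:general}
Let $k\ge2$, $0<\ell<\ell_k$ and $\nu>0$. There are constants $K,C\ge1$, depending only on $k,\ell,\nu$, with the following property. Consider a solution of~\eqref{eq:rec} with $f\in\cF_k(\ell,1)$, $\beta\in[0,1]$ and $s_n\ge0$. Suppose that $A_n\equiv I$, or that $k\le3$ and every $A_n$ satisfies~\eqref{eq:A}. Assume that~\eqref{eq:limit} holds and that
\begin{equation}\label{eq:criterion}
\eta\le1/K,\qquad 1-\beta+(r/\eta)^\nu\ge Kr^{k-1}\quad\text{for }0<r\le\eta .
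\end{equation}
Then $u_n,v_n,w_n,g_n$ tend to zero, $f(y_n)$ converges, and
\begin{equation}\label{eq:sum}
\sum_{n\ge0}\big[(1-\beta)\|w_n\|^2+d_{n+1}\big]\le C\big(f(y_0)-\inf f+\|u_0\|^2\big).
\end{equation}
\end{proposition}

\begin{proof}
The positive constants $c,C$ below may change from line to line. They depend only on $k,\ell,\nu$, and $K$ is chosen last. Set
\[
D_n=(1-\beta)\|w_n\|^2+d_{n+1},\qquad m_n=\min(\|u_n\|,\eta),\qquad \cE_n=\cE(y_n,v_n),
\]
and recall that $r_n=\|v_n\|+\|g_n\|$. Since $1-(1+t)^{-2/\nu}\ge c\min(t,1)$ for $t\ge0$, the speed limit~\eqref{eq:limit} gives
\begin{equation}\label{eq:d}
\|v_n\|\le m_n,\qquad d_n\ge c\|u_n\|^2(m_n/\eta)^\nu .
\end{equation}

\emph{Step 1: the balance of the modified energy.} We claim that if $r_n$ is below a suitable constant, then
\begin{equation}\label{eq:balance}
\cE_{n+1}-\cE_n\le-cD_n+Cr_n^{k+1}+C(1-\beta)r_n^3 .
\end{equation}
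We go from $(y_n,v_n)$ to $(y_{n+1},v_{n+1})$ in three stages. The momentum and the gradient remain $O(r_n)$ throughout. The first stage is an application of $\Phi$, which changes $\cE$ by $O(r_n^{k+1})$.

The second stage follows the curve
\[
Y(s)=y_n+\tfrac{1+s}2w_n,\qquad U(s)=sw_n-\tfrac12\nabla f(Y(s)),
\]
which equals $\Phi(y_n,v_n)$ at $s=1$ and $(y_{n+1},u_{n+1})$ at $s=\beta$. With $H$ and $S$ evaluated at $Y(s)$, we have $Y'=w_n/2$ and $U'=(I-H/4)w_n$. Thus~\eqref{eq:E2} gives
\[
\frac{\rmd}{\rmd s}\cE(Y,U)=w_n^TS(I-H/4)\big(\tfrac12\nabla f(Y)+U\big)+O(r_n^3)=s\,w_n^TS(I-H/4)w_n+O(r_n^3).
\]
As $S(I-H/4)\ge\frac12(1-\ell/4)I$, the increment of $\cE$ from $s=1$ to $s=\beta$ is at most $-c(1-\beta)\|w_n\|^2+C(1-\beta)r_n^3$.

The third stage follows $u(s)=\rme^{-sA_{n+1}}u_{n+1}$ for $0\le s\le s_{n+1}$. By~\eqref{eq:E2} and Lemma~\ref{lem:angle}, for small $r_n$,
\[
\frac{\rmd}{\rmd s}\cE(y_{n+1},u(s))\le-c\|u(s)\|^2\le\frac c2\,\frac{\rmd}{\rmd s}\|u(s)\|^2 .
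\]
The increment is at most $-cd_{n+1}/2$, and~\eqref{eq:balance} follows.

\emph{Step 2: gradients well above the speed limit.} Suppose that $\|g_n\|\ge\Lambda\eta$, with $\Lambda\ge1$. Then $\|w_n+g_n/2\|=\|v_n\|\le\|g_n\|/\Lambda$, so
\[
f(y_{n+1})-f(y_n)\le\frac{1+\beta}2\Big(g_n\cdot w_n+\frac\ell2\|w_n\|^2\Big)
\le\frac{1+\beta}2\Big(-\frac12+\frac\ell8+\frac C\Lambda\Big)\|g_n\|^2 .
\]
Moreover $\|u_{n+1}\|\ge(1/C-1/\Lambda)\|g_n\|$ by~\eqref{eq:compare}. Fix $\Lambda$ so large that the last bracket in the display is negative and $\|u_{n+1}\|\ge\max(\eta,c\|g_n\|)$. Then~\eqref{eq:compare} and~\eqref{eq:d} give $c\|g_n\|^2\le D_n\le C\|g_n\|^2$. Since $r_n\le2\|g_n\|$, we deduce from~\eqref{eq:balance} that there are constants $c_1,b>0$ with
\begin{align}
f(y_{n+1})-f(y_n)&\le-c_1\|g_n\|^2&&\text{if }\Lambda\eta\le\|g_n\|,\label{eq:fdown}\\
\cE_{n+1}-\cE_n&\le-c_1\|g_n\|^2&&\text{if }\Lambda\eta\le\|g_n\|\le b.\label{eq:Edown}
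\end{align}

\emph{Step 3: a global Lyapunov function.} Let $\chi$ be the projection of $\R$ onto the interval $[-c_1b^2/4,c_1b^2/4]$, and set
\[
V_n=f(y_n)+\chi\big(\cE_n-f(y_n)\big).
\]
Take $K$ large enough that $\Lambda\eta\le b$. There are three cases.

If $\|g_n\|>b$, then~\eqref{eq:fdown} and the bound on $\chi$ give $V_{n+1}-V_n\le-c_1\|g_n\|^2/2$.

If $\Lambda\eta\le\|g_n\|\le b$, we use that $\chi$ is nondecreasing and 1-Lipschitz. The increment $V_{n+1}-V_n$ is then a convex combination of the left hand sides of~\eqref{eq:fdown} and~\eqref{eq:Edown}, so it is at most $-c_1\|g_n\|^2$.

If $\|g_n\|<\Lambda\eta$, then $r_n$, $r_{n+1}$ and $\|u_{n+1}\|$ are at most $C\eta$. For large $K$, \eqref{eq:balance} applies, and~\eqref{eq:E1} gives $V_n=\cE_n$ and $V_{n+1}=\cE_{n+1}$. Also $\|u_{n+1}\|\le Cm_{n+1}$, so $r_n\le C(m_n+m_{n+1})$ by~\eqref{eq:compare}.

In all three cases,
\begin{equation}\label{eq:V}
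V_{n+1}-V_n\le-cD_n+C(e_n+e_{n+1}),\qquad e_n=m_n^{k+1}+(1-\beta)m_n^3 .
\end{equation}

\emph{Step 4: summation.} By~\eqref{eq:criterion}, and then by~\eqref{eq:uw} and~\eqref{eq:d}, we have for $n\ge1$
\[
e_n\le\frac1K\big[2(1-\beta)m_n^2+m_n^2(m_n/\eta)^\nu\big]\le\frac CK(D_{n-1}+D_n).
\]
For large $K$, summing~\eqref{eq:V} therefore yields
\begin{equation}\label{eq:partial}
c\sum_{n=0}^{N-1}D_n\le V_0-V_N+C(e_0+e_N).
\end{equation}
The right hand side is bounded above, so $\sum D_n$ and $\sum e_n$ are finite. By~\eqref{eq:d}, $u_n\to0$, and by~\eqref{eq:compare} the same holds for $v_n,g_n,w_n$. Hence $V_n-f(y_n)\to0$. The sequence $V_n$ is bounded below and its positive increments are summable, so it converges.

Finally, $V_0\le f(y_0)+Cr_0^2$, by~\eqref{eq:E1} if $r_0$ is small and by the bound on $\chi$ otherwise. We also have $\|g_0\|^2\le2\ell(f(y_0)-\inf f)$ and $e_0\le2\|u_0\|^2$. Letting $N\to\infty$ in~\eqref{eq:partial} gives~\eqref{eq:sum}.
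\end{proof}

The convergence theorem for FAD follows. We state it in the original units.

\begin{theorem}\label{thm:FAD}
For each $\ell\in(0,4)$ there is $\varepsilon(\ell)>0$ with the following property. Let $\alpha,\mu>0$ and $\gamma\ge0$, let $A$ satisfy~\eqref{eq:A}, and let $\Dt^2L\le\ell$. Assume that either
\begin{enumerate}[\rm(a)]
\item $\ell<3$, $f\in\cF_3(L,\sigma)$ and $\hmu\le\varepsilon(\ell)$; or
\item $f\in\cF_2(L,\sigma)$ and $\hmu\le\varepsilon(\ell)(1-\rme^{-\gamma\Dt})$.
\end{enumerate}
Then, for every initial condition in $\R^d\times\R^d\times\R_+$, the iterates of~\eqref{eq:scheme} satisfy
\[
\nabla f(x_n)\to0,\qquad p_n\to0,\qquad \xi_n\to0,
\]
and $f(x_n)$ converges. If $f$ is coercive and has isolated critical points, in particular if it is strongly convex, then $x_n$ converges to a critical point.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limit}, we may use Proposition~\ref{prop:general} with $\nu=2$ and $\eta^2=100\hmu$. In case (a) take $k=3$. Then~\eqref{eq:criterion} holds as soon as $\eta\le1/K$. In case (b) take $k=2$. Since $1-\beta+(r/\eta)^2\ge2r\sqrt{1-\beta}/\eta$, it suffices that $\eta\le\sqrt{1-\beta}/K$.

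Now $p_{n+1}=\beta^{1/2}w_n$, $x_{n+1}=y_n+w_n/2$ and $0\le\xi_{n+1}\le\rme^{-\alpha}\xi_n+\|u_n\|^2/\hmu$, which gives the stated limits. If $f$ is coercive, then $x_n$ is bounded. As $x_{n+1}-x_n\to0$, its accumulation points form a connected set of critical points.
\end{proof}

Some nondegeneracy of $A$ is necessary in part (a). For $f=\lambda\|y\|^2/2$ in the plane with $0<\lambda<4$, the Verlet map has circular orbits, on which $u_n\cdot g_n=0$. The force-based coupling $A=\nabla f\,\nabla f^T$ of~\cite{KLS} does not damp them.

\section{Dynamical systems analysis beyond the threshold}\label{sec:sharp}

In this section $A=I$, and all the examples are strongly convex.

\subsection{Periodic orbits}
Goujaud, Taylor and Dieuleveut~\cite{GTD} made the heavy ball method cycle over the roots of unity. We use orbits of the same shape. Here the Hessian at the minimizer is put exactly at resonance, which allows the orbit to be so small that the thermostat hardly acts on it.

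\begin{lemma}\label{lem:cycle}
Let $k\ge3$ and $\ell>\ell_k$. There is $c_0=c_0(k,\ell)>0$ such that, if $\rho,\beta\in(0,1]$ and
\begin{equation}\label{eq:weak}
0<r\le c_0,\qquad (1-\rho)+(1-\beta)\le c_0r^{k-2},
\end{equation}
then, for some strongly convex $f\in\cF_k(\ell,1)$ on $\R^2$, the recursion~\eqref{eq:rec} with $v_n=\rho u_n$ has an orbit of period $k$ on which $\|u_n\|=r$.
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$ and let $\omega=\rme^{2\pi\rmi/k}$. Fix a smooth real function $\psi$ with compact support, equal to 1 near the closed unit disc. For $\epsilon\in\mathbb C$ set
\[
f(y)=\frac{\ell_k}2|y|^2+\frac1k\psi(y)\operatorname{Re}(\bar\epsilon y^k).
\]
For small $|\epsilon|$, this function is strongly convex and belongs to $\cF_k(\ell,1)$. On the unit disc $\nabla f(y)=\ell_ky+\epsilon\bar y^{k-1}$, so that $\nabla f(\omega y)=\omega\nabla f(y)$.

The sequence $(y_n,u_n,w_n,g_n)=\omega^n(y,r,w,g)$ solves~\eqref{eq:rec} provided that
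\begin{equation}\label{eq:cycle}
(1+\beta\bar\omega)w=(1+\rho)r,\qquad(\omega-1)y=\tfrac{1+\beta}2w,\qquad g=2(\rho r-w),
\end{equation}
and that $|y|\le1$ and $g=\nabla f(y)$. Equations~\eqref{eq:cycle} define $y/r$ and $g/r$ as smooth functions of $(\rho,\beta)\in[0,1]^2$, and $y/r$ does not vanish. At $\rho=\beta=1$ we find $g=|\omega-1|^2y=\ell_ky$. Hence
\[
\epsilon=\frac{g-\ell_ky}{\bar y^{k-1}}\qquad\text{satisfies}\qquad|\epsilon|\le C(2-\rho-\beta)r^{2-k}.
\]
With this choice $g=\ell_ky+\epsilon\bar y^{k-1}$. If $c_0$ is small, then $|y|\le1$ and $|\epsilon|$ is as small as required.
\end{proof}

\begin{theorem}\label{thm:cycles}
Let $\ell=\Dt^2L$. There is $c=c(\ell)>0$ such that, in each of the following cases, KFAD has a nonconstant periodic orbit for some strongly convex $f\in\cF_3(L,\sigma)$ in dimension at most two:
\begin{enumerate}[\rm(a)]
\item $\ell>3$ and $1-\rme^{-\gamma\Dt}\le c\min(1,\alpha\mu\Dt/\sigma^2)$;
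\item $\ell>4$;
\item $\gamma\Dt+\sigma^2/(\alpha\mu\Dt)\le c$.
\end{enumerate}
Case {\rm(c)} includes LDHD, which corresponds to $\mu=\infty$.
\end{theorem}

\begin{proof}
If $\|u_n\|=r$ for all $n$, the thermostat equation in~\eqref{eq:scheme} has the constant solution $\xi\ge0$ defined by $\xi\rme^\xi=r^2/(\alpha\mu)$. Then $v_n=\rho u_n$ with $\rho=\rme^{-\xi}$, and $1-\rho\le r^2/(\alpha\mu)$.

In case (a), \eqref{eq:weak} holds with $k=3$ and $r=\frac12c_0\min(1,\alpha\mu)$ if $c\le c_0^2/4$. In case (c), choose $k\ge3$ with $\ell_k<\ell$. Then~\eqref{eq:weak} holds with $r=c_0$ if $c$ is small.

Consider case (b). If $\beta=1$, take $f(y)=2y^2$, $y_n=(-1)^n$ and $u_n=\xi_n=0$. If $\beta<1$, solve~\eqref{eq:cycle} with $\omega=-1$. This gives an orbit of period two for $f(y)=\lambda y^2/2$, where
\[
\lambda=\frac gy=\frac{8(1+\rho\beta)}{(1+\rho)(1+\beta)}.
\]
As $r\to0$ we have $\rho\to1$ and $\lambda\to4$, so $\lambda<\ell$ for small~$r$.
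\end{proof}

Note that $\alpha\mu\Dt/\sigma^2=(1-\rme^{-\alpha\Dt})\hmu$. For $3<\ell<4$ and fixed $\alpha\Dt$, Theorems~\ref{thm:FAD}(b) and~\ref{thm:cycles}(a) therefore match up to a constant factor: the value of $\gamma\Dt$ needed for global convergence is of order $\hmu$ as $\hmu\to0$. Part (c) shows that the upper bound on $\mu$ in Theorem~\ref{thm:FAD}(a) cannot be dropped at any stepsize.

The same arguments determine the stepsize limit for every power law.

\begin{theorem}\label{thm:power}
Consider power-law damping with exponent $\nu>0$ and $\beta=1$, and let $k=\lceil\nu\rceil+1$. If $\ell<\ell_k$ and $\eta$ is small enough in terms of $\ell$ and $\nu$, then $\nabla f(y_n)\to0$ and $u_n\to0$ for every $f\in\cF_k(\ell,1)$ and every initial condition. If $\ell>\ell_k$, then for every $\eta>0$ there is an orbit of period $k$ for some strongly convex $f\in\cF_k(\ell,1)$.
\end{theorem}

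\begin{proof}
Since $\nu\le k-1$, we have $(r/\eta)^\nu\ge(r/\eta)^{k-1}\ge Kr^{k-1}$ for $r\le\eta\le1/K$. The first assertion thus follows from Proposition~\ref{prop:general}. At speed $r$ the friction step multiplies the momentum by $\rho=(1+(r/\eta)^\nu)^{-1/\nu}$, and $1-\rho\le(r/\eta)^\nu/\nu$. Since $\nu>k-2$, Lemma~\ref{lem:cycle} applies for small $r$ when $k\ge3$. For $k=2$, use $f(y)=2y^2$ as above.
\end{proof}

\subsection{Failure from almost every initial condition}
A periodic orbit might be unstable, and so never be seen in a computation. The next result shows that at resonance it is convergence to the minimizer that is exceptional.

\begin{theorem}\label{thm:null}
Let $f\in C^\infty(\R)$ satisfy $f'(x^*)=0$, $\Dt^2f''(x^*)=3$ and $f'''(x^*)\ne0$. Let $\gamma=0$ and $\alpha,\mu>0$. Then the set of initial conditions in $\R\times\R\times\R_+$ for which the KFAD iterates $(x_n,p_n)$ converge to $(x^*,0)$ has Lebesgue measure zero.
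\end{theorem}

For any $\ell>3$, the function~\eqref{eq:example} with $\epsilon\le\min(1,\ell-3)$ satisfies these assumptions at $\Dt=1$ and lies in $\cF_k(\ell,1)$ for every~$k$. Thus one strongly convex function defeats all choices of $\alpha$ and~$\mu$.

\begin{proof}
Take $x^*=0$, and write $\tau=f'''(0)$, $\omega=\rme^{2\pi\rmi/3}$ and $\zeta=u+\rmi\sqrt3\,y/2$. The map $(x_0,p_0)\mapsto\zeta_0$ is a diffeomorphism, and $(x_n,p_n)\to0$ implies $(\zeta_n,\xi_n)\to0$. We may therefore work with the map $G:(\zeta_n,\xi_n)\mapsto(\zeta_{n+1},\xi_{n+1})$. Each of its substeps is a diffeomorphism of $\mathbb C\times\R$, and multiplying their Jacobians gives
\begin{equation}\label{eq:jac}
\det DG(\zeta_n,\xi_n)=\exp\big(-\alpha-(\xi_n+\xi_{n+1})/2\big).
\end{equation}

\emph{Step 1: a convergent orbit has summable friction.} In the variable $\zeta$, the Verlet map is the rotation by $\omega$, preceded and followed by the nonlinear half kick
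\[
\zeta\mapsto\zeta-\tfrac12\big(f'(y)-3y\big)=\zeta+\tfrac\tau{12}(\zeta-\bar\zeta)^2+O(|\zeta|^3).
\]
Near the origin we thus have
\begin{equation}\label{eq:normal}
\zeta_{n+1}=\omega\zeta_n+\tfrac\tau{12}\big[\omega(\zeta_n-\bar\zeta_n)^2+(\omega\zeta_n-\bar\omega\bar\zeta_n)^2\big]+O\big(|\zeta_n|^3+\xi_n|\zeta_n|\big).
\end{equation}
Consider an orbit which tends to the origin and does not lie on the invariant line $\zeta=0$. Then $|\zeta_{n+1}|/|\zeta_n|\to1$. Since $\xi_{n+1}\le\rme^{-\alpha}\xi_n+|\zeta_n|^2/\hmu$, the ratio $\xi_n/|\zeta_n|^2$ is bounded. When~\eqref{eq:normal} is iterated three times, the terms in $\zeta^2$ and $\zeta\bar\zeta$ cancel, and
\[
\zeta_{n+3}=\zeta_n+\tfrac\tau2\bar\zeta_n^2+O(|\zeta_n|^3).
\]
For large $n$, the quantity $P_n=-\tau^{-1}\operatorname{Re}\zeta_n^3$ therefore satisfies
\[
P_{n+3}=P_n-\tfrac32|\zeta_n|^4+O(|\zeta_n|^5)\le P_n-|\zeta_n|^4 .
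\]
As $P_n\to0$, this forces $P_n\ge|\zeta_n|^4>0$. It also gives $P_{n+3}\le P_n-|\tau|^{4/3}P_n^{4/3}$, whence $P_n=O(n^{-3})$. We conclude that $|\zeta_n|=O(n^{-3/4})$ and $\xi_n=O(n^{-3/2})$.

It now suffices to prove, for each integer $j\ge1$, that the compact set
\[
E=\{(\zeta_0,\xi_0):\ |\zeta_n|\le\delta_n\text{ and }0\le\xi_n\le\delta_n^2\text{ for all }n\ge0\},\qquad\delta_n=j(n+1)^{-3/4},
\]
is null. Since $\sum\delta_n^2<\infty$, \eqref{eq:jac} gives a constant $c>0$ such that
\begin{equation}\label{eq:lower}
\operatorname{vol}G^n(E)\ge c\,\rme^{-\alpha n}\operatorname{vol}E\qquad\text{for all }n.
\end{equation}

\emph{Step 2: the sets $G^n(E)$ are too thin.} The derivative of $G^{-1}$ at the origin is $\operatorname{diag}(\bar\omega,\rme^\alpha)$. On the convex set $\{|\zeta|\le\delta_m,\ 0\le\xi\le\delta_m^2\}$ it differs from this by $O(\delta_m)$. Its last diagonal entry is in fact $\rme^\alpha+O(\delta_m^2)$, because
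\[
\xi_{m-1}=\rme^\alpha\big(\xi_m-\rme^{\xi_m}v_{m-1}^2/\hmu\big)
\]
and $v_{m-1}=O(|\zeta_m|)$ is a function of $\zeta_m$ alone. For two orbits starting in $E$, the differences $a_m=|\zeta_m-\zeta_m'|$ and $b_m=|\xi_m-\xi_m'|$ thus satisfy
\[
a_{m-1}\le(1+C\delta_m)a_m+C\delta_mb_m,\qquad b_{m-1}\ge(\rme^\alpha-C\delta_m^2)b_m-C\delta_ma_m,
\]
with $C$ independent of the orbits and of~$m$. Choose $\Lambda$ with $\Lambda+C<\rme^\alpha\Lambda$. There is $m_0$ such that, for $m>m_0$, the inequality $a_m\le\Lambda\delta_mb_m$ implies
\[
a_{m-1}\le\Lambda\delta_{m-1}b_{m-1},\qquad b_{m-1}\ge\big(\rme^\alpha-C(1+\Lambda)\delta_m^2\big)b_m,
\]
the last factor being greater than~1. If $a_n=0$ for some $n>m_0$, backward induction gives $b_n\le C'\rme^{-\alpha n}b_{m_0}\le C''\rme^{-\alpha n}$.

Hence every section of $G^n(E)$ at fixed $\zeta$ has diameter at most $C''\rme^{-\alpha n}$, and $\operatorname{vol}G^n(E)\le\pi C''\delta_n^2\rme^{-\alpha n}$. Comparing with~\eqref{eq:lower} and letting $n\to\infty$ shows that $\operatorname{vol}E=0$.
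\end{proof}

\section{Parameter selection}\label{sec:parameters}

Theorem~\ref{thm:FAD}(b) allows $\Dt$ and $\gamma$ to be chosen for speed, leaving $\mu$ to secure convergence. We give two examples. In both, the scheme~\eqref{eq:scheme} is run with constant parameters, without function values or restarts.

\subsection{Strongly convex objectives}
With Polyak's parameters, which are optimal for quadratics, the heavy ball method is not globally convergent once the condition number exceeds $9+4\sqrt5$; see~\cite{PT} and the references there. It can be made so by a curve search~\cite{DLM} or by a preliminary phase of gradient descent~\cite{Liu}. The thermostat has the same effect.

\begin{proposition}\label{prop:polyak}
Let $f\in\cF_2(L,\sigma)$ satisfy $\nabla^2f\ge(L/\kappa)I$ with $\kappa>1$, let $x^*$ be its minimizer, and assume~\eqref{eq:A}. Choose
\[
\Dt^2L=\frac{4\kappa}{\kappa+1},\qquad\rme^{-\gamma\Dt}=q^2,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
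\]
If $\hmu$ is below a positive constant depending only on $\kappa$, then $\limsup_n\|x_n-x^*\|^{1/n}\le q$ for every initial condition.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:FAD}(b), $y_n\to x^*$ and $s_n\to0$. Write $g_n$ as an averaged Hessian applied to $y_n-x^*$. Then~\eqref{eq:rec} is a linear recursion for $(y_n-x^*,u_n)$ whose matrices converge. The eigenvalues of the limit are the roots of
\[
t^2-(1+\beta)(1-\lambda/2)t+\beta,
\]
where $\lambda$ ranges over the eigenvalues of the rescaled Hessian at $x^*$. Since $|1-\lambda/2|\le\frac{\kappa-1}{\kappa+1}=\frac{2q}{1+q^2}$, all the roots have modulus~$q$. For any $q'>q$ there is thus a norm in which the matrices eventually have norm at most~$q'$. The claim follows, because $\|x_{n+1}-x^*\|\le C(\|y_n-x^*\|+\|u_n\|)$.
\end{proof}

\subsection{Nonconvex objectives}
For functions with Lipschitz gradient and Hessian, a point with $\|\nabla f\|\le\epsilon$ can be found with $O(\epsilon^{-7/4})$ gradients, for example by restarted momentum~\cite{LL} or by the restart-free velocity control of Ushiyama and Sato~\cite{US}. Okamura, Marumo and Takeda~\cite{OMT} obtained the corresponding rate for averages of the continuous LDHD trajectory. Combining the averaging argument of \cite{LL,OMT} with~\eqref{eq:sum} shows that KFAD attains this complexity as it stands.

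\begin{proposition}\label{prop:nonconvex}
Let $f\in\cF_2(L,\sigma)$, let $\Delta>0$ be an upper bound for $f(x_0)-\inf f$, and let $N\ge\Delta/(L\sigma^2)$ be an integer. Set $T=\lceil2(NL\sigma^2/\Delta)^{1/7}\rceil$. Run KFAD from $(x_0,0,0)$ with
\[
\Dt=L^{-1/2},\qquad\alpha\Dt=1,\qquad\beta=1-1/T,\qquad\hmu=\varepsilon(1)/T .
\]
Then the averages $\bar y_n=T^{-1}\sum_{j=n+1}^{n+T}y_j$ satisfy, with an absolute constant $C$,
\[
\frac1N\sum_{n=0}^{N-1}\|\nabla f(\bar y_n)\|\le C\,L^{2/7}\Big(\frac L\sigma\Big)^{1/7}\Big(\frac\Delta N\Big)^{4/7}.
\]
\end{proposition}

\begin{proof}
After rescaling, $\Dt=\sigma=L=1$, $y_0=x_0$ and $\|u_0\|^2=\|g_0\|^2/4\le\Delta/2$. Proposition~\ref{prop:general} applies as in the proof of Theorem~\ref{thm:FAD}(b). Together with~\eqref{eq:uw} and $\xi_{n+1}\le\rme^{-1}\xi_n+\|u_n\|^2/\hmu$, it gives
\[
\sum_nd_n\le C\Delta,\qquad\sum_n\big(\|w_n\|^2+\|u_n\|^2\big)\le CT\Delta,\qquad\sum_ns_n\le CT^2\Delta .
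\]
Since $\|u_n-v_n\|^2\le(1-\rme^{-s_n})d_n\le s_nd_n$, the Cauchy--Schwarz inequality yields $\sum_n\|u_n-v_n\|\le CT\Delta$. By~\eqref{eq:rec}, $g_j=\beta w_{j-1}-w_j-(u_j-v_j)$. With sums over $n<j\le n+T$, it follows that
\[
\frac1T\sum_jg_j=\frac{w_n-w_{n+T}}T-\frac1{T^2}\sum_jw_{j-1}-\frac1T\sum_j(u_j-v_j).
\]
The norm of this vector, averaged over $0\le n<N$, is at most $C\sqrt{\Delta/(TN)}+CT\Delta/N$. Next, a Taylor expansion of $\nabla f$ at $\bar y_n$ gives
\[
\Big\|\nabla f(\bar y_n)-\frac1T\sum_jg_j\Big\|\le\frac12\max_j\|y_j-\bar y_n\|^2\le\frac T2\sum_j\|w_j\|^2,
\]
and the average of the right hand side is at most $CT^3\Delta/N$. By the choice of $T$, each of the three bounds is $O((\Delta/N)^{4/7})$. Undoing the scaling replaces $\Delta$ by $\Delta/(L\sigma^2)$ and multiplies gradients by $L\sigma$.
\end{proof}

\section{Conclusions}

For the integrator of~\cite{KLS}, adaptive friction can replace linear damping entirely up to the stepsize $\sqrt{3/L}$, about 87\% of the linear stability limit, and no further. In the remaining range a linear damping proportional to the thermostat mass is necessary and sufficient. The obstruction is a cubic energy error of the Verlet map at its third order resonance, which no quartic dissipation can absorb at small amplitude. By Theorem~\ref{thm:power}, a friction proportional to the speed, rather than to its square, recovers the whole range $\Dt^2L<4$.

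These thresholds are worst cases over a class of functions, and a particular objective may tolerate larger steps. We have not decided the endpoint $\Dt^2L=3$ for $\gamma=0$, nor the endpoint $\Dt^2L=4$ for $\gamma>0$, and we have not estimated $\varepsilon(\ell)$ numerically. Our global bounds on derivatives also exclude the Rosenbrock and cluster potentials in their unmodified form. It would be interesting to know whether resonant heating of the kind found in Section~\ref{sec:sharp} contributes to the improved exploration of Morse clusters at large stepsizes reported in~\cite{KLS}.

\end{document}
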